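# Sharp Convergence Rates of Alternating Minimization for the Total Variation Based Daubechies Wavelet Shrinkage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Li and Ng proved that alternating minimization converges strongly for their hybrid model of total variation and wavelet shrinkage. We obtain rates for Daubechies bases with at least two vanishing moments. The domain is either the plane or a bounded Lipschitz set, on which the basis is built from scaling functions supported inside the set. For every $L^2$ image and all positive parameters, the minimizer is unique, the energy error is $O(n^{-2})$, the error of the restored image is $O(n^{-1})$, and the errors of its two components are $O(n^{-1/2})$. With at least three vanishing moments, none of these exponents can be improved in general, even for continuous images. For the Haar basis, the components can converge more slowly than any prescribed power.

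**AMS subject classifications:** 90C25, 65K10, 49Q20, 42C40

**Key words:** Alternating minimization, convergence rate, error bound, wavelet shrinkage, total variation.

## 1 Introduction

Many denoising methods split an image into parts and regularize each part in its own way. Total variation [14] suits the cartoon part, while wavelet shrinkage suits sparse details. Let $\Omega$ be a bounded open subset of $\mathbb R^2$ with Lipschitz boundary, or $\mathbb R^2$ itself. Let $\mathcal D$ be an orthonormal basis of $\mathcal H=L^2(\Omega)$, and put $\|r\|_{\mathcal D}=\sum_{\varphi\in\mathcal D}|\langle r,\varphi\rangle|$. Given an image $f\in\mathcal H$ and $\alpha,\beta>0$, Zeng, Li and Ng [16] minimize

$$E(r,w)=\tfrac12\|f-r-w\|_2^2+\alpha\|r\|_{\mathcal D}+\beta\,TV(w) \tag{1.1}$$

and take $u=r+w$ as the restored image. Their main result [16, Theorem 4.3] says that, for bounded $\Omega$, the alternating minimization iterates $(r_n,w_n)$ converge strongly to a minimizer $(r^*,w^*)$. It also says that $u^*=r^*+w^*$ does not depend on the initialization. No rate is given, and the limits of the two components may depend on the initialization.

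General theory has since supplied partial information on the speed. Write $E^*=\min E$. The energy error of two-block alternating minimization is $O(1/n)$ [2, 4], and the forward-backward form of this algorithm improves that to $o(1/n)$ [9]. This gives $\|u_n-u^*\|_2=o(n^{-1/2})$, but no rate for $r_n$ or $w_n$.

The closest work is by Garrigos, Rosasco and Villa [10]. They showed that thresholding gradient methods end up in a finite-dimensional space, and derived faster rates when the objective has power growth on that space. They verified such growth for least squares data terms. Here the data term is the Moreau envelope of the total variation, which their verification does not cover. Related results for Dykstra's algorithm and block Gauss–Seidel methods [13, 15] also depend on geometric or growth conditions. For a different total variation algorithm, linear convergence is proved in [6] under structural assumptions that include quadratic growth. We know of no earlier growth estimate for (1.1) that holds for all data.

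The goal of this paper is to prove such an estimate with the best exponent. For the Daubechies bases of order $N\ge2$ described in Section 2.2, and for all $f,\alpha,\beta$ and $r_0$, we show that the minimizer is unique and that

$$E(r_n,w_n)-E^*=O(n^{-2}),\qquad \|u_n-u^*\|_2=O(n^{-1}),\qquad \|r_n-r^*\|_2+\|w_n-w^*\|_2=O(n^{-1/2}). \tag{1.2}$$

The constants depend on the data, but no regularity or nondegeneracy of the image or the solution is assumed. For $N\ge3$ we construct images and parameters which show that all three exponents are optimal.

The reason for (1.2) is geometric. Two images with almost the same subgradient of $TV$ have level lines that are almost straight and can hardly cross. Their difference therefore cannot be close to a finite wavelet sum, whose level lines turn at arbitrarily small scales near a corner of its support. Our crossing estimate adapts the curve shortening idea behind Mather's graph theorem [12] to curvatures that are only square integrable. For earlier work relating level sets to the vector fields that represent subgradients of $TV$, see [5].

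Section 2 collects the facts on total variation and wavelets that we need. Section 3 recalls the algorithm. Section 4 proves the error bound and the rates. Section 5 contains the examples, and Section 6 concludes.

## 2 Preliminaries and discussions

Dividing $f,r,w,\alpha$ by $\beta$, we assume in all proofs that $\beta=1$. The letters $c,C$ denote positive constants that may change from line to line. We write $\operatorname{av}$ for an average, $a^\perp$ for the rotation of $a\in\mathbb R^2$ by $\pi/2$, and $a\wedge b=a^\perp\cdot b$.

### 2.1 The total variation

The functional $TV$ is the support function of the set

$$K=\text{the closure in }\mathcal H\text{ of }\{-\operatorname{div}z:\ z\in C_c^\infty(\Omega,\mathbb R^2),\ |z|\le1\}.$$

For $p\in K$ put

$$\Delta_p(w)=TV(w)-\langle p,w\rangle\ge0.$$

Then $\Delta_p(w)=0$ if and only if $p\in\partial TV(w)$. Every $w\in\mathcal H$ of finite total variation is an $L^2$ limit of functions in $C^\infty(\Omega)$ whose total variations tend to $TV(w)$. This follows from the mollification argument of [1, Theorem 3.9].

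### 2.2 Daubechies bases

Let $\Phi$ and $\Psi$ be the Daubechies scaling function and wavelet of order $N\ge2$ [7, Chapters 6 and 7]. They are continuous, both have support $[0,2N-1]$, and

$$\Phi=\sum_{k=0}^{2N-1}c_k\Phi(2\cdot-k),\qquad \Psi=\sum_{k=0}^{2N-1}(-1)^kc_{2N-1-k}\Phi(2\cdot-k),\qquad c_0\neq0 .$$

The wavelet has $N$ vanishing moments. For $N\ge3$ both functions are $C^1$ [7, 8].

For $N=2$ they are still absolutely continuous. Indeed, the product formula for $\widehat\Phi$ gives $\Phi=\lim_n B*\mu_1*\dots*\mu_n$, where $B$ is the hat function on $[0,2]$ and

$$\mu_j=\tfrac{1+\sqrt3}2\delta_0+\tfrac{1-\sqrt3}2\delta_{2^{-j}}.$$

Each $\mu_j$ has total variation $\sqrt3$, and $\|B*\mu_n-B\|_{W^{1,1}}\le C2^{-n}$. Consecutive terms thus differ by $O((\sqrt3/2)^n)$ in $W^{1,1}$.

For $j\in\mathbb Z$ and $k\in\mathbb Z^2$ let

$$\Phi_{jk}(x)=2^j\Phi(2^jx_1-k_1)\Phi(2^jx_2-k_2),\qquad Q_{jk}=2^{-j}\big(k+[0,2N-1]^2\big).$$

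Replacing one or both factors $\Phi$ by $\Psi$ gives the three *standard wavelets* of level $j$ supported in $Q_{jk}$. On $\mathbb R^2$, the *Daubechies basis* consists of all standard wavelets.

For bounded $\Omega$ we follow the scheme of Jaffard and Meyer [11] and put

$$V_j=\operatorname{span}\{\Phi_{jk}:Q_{jk}\subset\Omega\}.$$

These spaces are nested and finite-dimensional, and they are trivial for very negative $j$. Their union is dense, because the level $j$ projection of a function in $C_c(\Omega)$, taken in $L^2(\mathbb R^2)$, lies in $V_j$ for large $j$. The standard wavelets with $Q_{jk}\subset\Omega$ belong to $V_{j+1}\ominus V_j$. Complete them in any way to an orthonormal basis of that space. We call the union of these bases over $j$ a *Daubechies basis* of $L^2(\Omega)$.

A completing function of level $j$ is a combination of level $j$ scaling functions and standard wavelets with $Q_{jk}\not\subset\Omega$. Hence a compact subset of $\Omega$ meets the supports of only finitely many completing functions.

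### 2.3 Corners

If $v$ is differentiable almost everywhere, put $\nu_v=\nabla v/|\nabla v|$ where the gradient exists and is nonzero, and $\nu_v=0$ elsewhere.

**Definition 2.1.** A point $x_0\in\Omega$ is a *corner* of $v$ if

$$\limsup_{\delta\to0}\ \operatorname*{av}_{x,y\in B(x_0,\delta)}|\nu_v(x)\wedge\nu_v(y)|>0 .$$

A linear subspace of $\mathcal H$ has the *corner property* if its elements are differentiable almost everywhere and each nonzero element has a corner.

**Proposition 2.1.** *The finite linear combinations of a Daubechies basis of order $N\ge2$ form a space with the corner property.*

*Proof.* A nonzero combination is a finite sum $v=\sum_ka_k\Phi_{jk}$ with a single $j$ and with $Q_{jk}\subset\Omega$. It is differentiable almost everywhere, since $\Phi$ is.

Among the indices with $a_k\ne0$, choose one that minimizes $k_1+k_2$. On $2^{-j}(k+[0,1]^2)$ all other terms vanish. After a translation, a dilation and a normalization, we therefore have $v=\Phi(x_1)\Phi(x_2)$ on $[0,1]^2$. Since $\Phi(s/2)=c_0\Phi(s)$ on $[0,1]$, we get $\nu_v(x/2)=\nu_v(x)$ on $(0,1)^2$. Thus the origin is a corner unless $\nu_v(x)\wedge\nu_v(y)=0$ for almost all $x,y\in(0,1)^2$.

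Let $S$ be the set of $s\in(0,1)$ where $\Phi(s)\Phi'(s)$ exists and is nonzero. It has positive measure, because $\Phi^2$ is absolutely continuous and nonconstant on $[0,1]$. On $S\times S$, the vector $\nu_v$ is parallel to $(q(x_1),q(x_2))$, where $q=\Phi'/\Phi$. If the wedge product vanished almost everywhere, $q$ would be almost everywhere constant on $S$. This is impossible, since $S/2\subset S$ and $q(s/2)=2q(s)\neq0$ on $S$. □

## 3 Alternating minimization algorithm

Starting from $r_0\in\mathcal H$, the algorithm of [16] computes

$$w_n=\arg\min_w\tfrac12\|f-r_{n-1}-w\|_2^2+\beta\,TV(w),\qquad r_n=\arg\min_r\tfrac12\|f-w_n-r\|_2^2+\alpha\|r\|_{\mathcal D},$$

and sets $u_n=r_n+w_n$. The second step is soft shrinkage of $f-w_n$ with threshold $\alpha$.

The functional $E$ is convex, lower semicontinuous and coercive, so it has a minimizer $(r^*,w^*)$. Put $u^*=r^*+w^*$ and $p=f-u^*$. The optimality conditions are

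$$p\in\partial TV(w^*),\qquad \sup_{\varphi\in\mathcal D}|\langle p,\varphi\rangle|\le\alpha,\qquad \langle p,r^*\rangle=\alpha\|r^*\|_{\mathcal D}.$$

Expanding the square gives a sum of three nonnegative terms:

$$E(r,w)-E^*=\tfrac12\|r+w-u^*\|_2^2+\big(\alpha\|r\|_{\mathcal D}-\langle p,r\rangle\big)+\Delta_p(w). \tag{3.1}$$

The *active space*

$$V_f=\operatorname{span}\{\varphi\in\mathcal D:|\langle p,\varphi\rangle|=\alpha\}$$

is finite-dimensional. By (3.1), it contains the first component of every minimizer.

Let $G(r)=\min_wE(r,w)$. The following facts are known [3, 10].

**Proposition 3.1.** *For $n\ge1$ we have $G(r_n)\le E(r_n,w_n)\le G(r_{n-1})$ and*

$$2\big(G(r_n)-E^*\big)\le\|r_{n-1}-r^*\|_2^2-\|r_n-r^*\|_2^2. \tag{3.2}$$

*Moreover, $r_n\in V_f$ for all large $n$.*

*Proof.* The first inequalities follow from the definition of the algorithm. The functional $G$ is the sum of $\alpha\|r\|_{\mathcal D}$ and the Moreau envelope of $TV$ at $f-r$. The latter has a 1-Lipschitz gradient, and a unit gradient step takes $r_{n-1}$ to $f-w_n$. Thus $r_n$ is a proximal gradient step for $G$, and (3.2) is the usual inequality for such a step [3, Lemma 2.3].

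Summing (3.2) shows that $G(r_n)\to E^*$, so $u_n\to u^*$ by (3.1). If $\langle r_n,\varphi\rangle\ne0$, then $|\langle f-u_n,\varphi\rangle|=\alpha$. The last assertion follows because $f-u_n\to p$ and $\sup_{\varphi\in\mathcal D\setminus V_f}|\langle p,\varphi\rangle|<\alpha$. □

## 4 Convergence analysis

We first study curves whose normals almost agree with a given vector field. We then apply the results to level lines to obtain an error bound, and finally deduce the rates.

### 4.1 Almost calibrated curves

Fix $z\in C_c^\infty(\mathbb R^2,\mathbb R^2)$ with $|z|\le1$, and put $q=\operatorname{div}z$. Fix also $0<R\le1$ and $0<\ell\le R^2/50$. All constants in this subsection are absolute.

A smooth unit speed curve $\gamma:[-R,R]\to\mathbb R^2$ is called *good* if

$$\operatorname*{av}_{|s|\le L}\big(1-z(\gamma(s))\cdot\gamma'(s)^\perp\big)\le\ell^2\qquad\text{for all }0<L\le R. \tag{4.1}$$

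We call the integrand, which is nonnegative, the *defect*. For unit speed curves $\gamma,\eta$ define

$$\gamma^L=\gamma([-L,L]),\qquad m_L(\gamma)=\operatorname*{av}_{|s|\le L}\gamma'(s),\qquad d_L(\gamma,\eta)=\operatorname{dist}(\gamma^L,\eta^L),$$

$$\theta_L(\gamma,\eta)^2=\operatorname*{av}_{|s|,|s'|\le L}|\gamma'(s)-\eta'(s')|^2=2-2\,m_L(\gamma)\cdot m_L(\eta).$$

By Jensen's inequality, the mean of $|\eta'-m_L(\gamma)|^2$ over $[-L,L]$ is at most $\theta_L(\gamma,\eta)^2$. Hence $|m_L(\gamma)-m_L(\eta)|\le\theta_L(\gamma,\eta)$, and

$$|\eta(s)-\eta(s')-(s-s')m_L(\gamma)|\le\theta_L(\gamma,\eta)\sqrt{2L|s-s'|}\qquad(|s|,|s'|\le L). \tag{4.2}$$

**Lemma 4.1.** *There is $C_0\ge1$ such that, for good curves $\gamma,\eta$ and $0<L\le R/3$,*

$$\theta_L(\gamma,\eta)\le C_0\Big(\ell+\frac{d_L(\gamma,\eta)}L+P^{1/3}\Big),\qquad P=\int_{\operatorname{conv}(\gamma^{3L}\cup\eta^{3L})}q^2 .$$

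*Proof.* Choose $s_1,s_2\in[-L,L]$ with $|\gamma(s_1)-\eta(s_2)|=d:=d_L(\gamma,\eta)$. Consider $\gamma_1=\gamma(s_1+\cdot)$ and $\gamma_2=\eta(s_2+\cdot)$ on $[-2L,2L]$. Their mean defects are at most $3\ell^2/2$, and

$$\theta:=\theta_{2L}(\gamma_1,\gamma_2)\ge\tfrac12\theta_L(\gamma,\eta).$$

Dilations preserve $\theta$, $d/L$, $P$ and the mean defects, so we may take $2L=1$. Since $\theta\le2$, we may also assume $d\le1$.

Write $\gamma_i(\pm1)=b_i\pm m_i$, so that $m_i$ is the mean velocity of $\gamma_i$. Put $b=b_1-b_2$ and $m=m_1+m_2$. Then $|m|^2\le4-\theta^2$.

Form a closed loop from $\gamma_1$, the segment from $\gamma_1(1)$ to $\gamma_2(-1)$, the curve $\gamma_2$, and the segment from $\gamma_2(1)$ to $\gamma_1(-1)$. Using $a\le1+a^2/4$, the two segments have total length

$$|m+b|+|m-b|\le4-\tfrac12\theta^2+\tfrac12|b|^2 .$$

The flux of $z$ through $\gamma_1$ and $\gamma_2$ together is at least $4-6\ell^2$. If $I$ is the winding number of the loop, Green's formula therefore gives

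$$\theta^2\le12\ell^2+|b|^2+2\Big|\int qI\Big|\le12\ell^2+|b|^2+2P^{1/2}\|I\|_2 .$$

Here we used that $I$ vanishes outside the convex hull of the loop.

Choose a value $\tau$ of $\gamma_2'$ with $\operatorname{av}|\gamma_1'-\tau|^2\le\theta^2$. Then $\operatorname{av}|\gamma_2'-\tau|^2\le4\theta^2$. In the frame $(\tau,\tau^\perp)$, the first coordinate of the loop has variation at most $C$, and the second has variation at most $C(\theta+d)$. Let $J_i(y_i)$ count how often the $i$th coordinate takes the value $y_i$. Its integral is the corresponding variation, and $|I(y)|\le J_i(y_i)$ for both $i$. Thus

$$\|I\|_2^2\le\int J_1\int J_2\le C(\theta+d).$$

Young's inequality now yields

$$\theta\le C(\ell+|b|+d+P^{1/3}). \tag{4.3}$$

The same argument applies to the pair $(\gamma_i,\gamma_i)$, for which $b=0$ and $d=0$. With (4.2), it gives $|b_i-\gamma_i(0)|\le C(\ell+P^{1/3})$. Hence $|b|\le d+C(\ell+P^{1/3})$, and (4.3) proves the lemma. □

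For a good curve $\gamma$ put

$$\Theta_L(\gamma)=\sup\{\theta_L(\gamma,\eta):\ \eta\text{ good},\ 2C_0\,d_L(\gamma,\eta)\le L\,\theta_L(\gamma,\eta)\}.$$

The choice $\eta=\gamma$ is allowed, so $\Theta_L$ measures bending as well as crossing. Every good $\eta$ satisfies

$$\theta_L(\gamma,\eta)\le\max\{\Theta_L(\gamma),\ 2C_0\,d_L(\gamma,\eta)/L\}. \tag{4.4}$$

For $h>0$, define the tube $U_L(\gamma,h)=\{x:\operatorname{dist}(x,\gamma^L)<h\}$.

**Lemma 4.2.** *Let $0<L\le R$, $\lambda>0$ and $0\le g\in L^1(\mathbb R^2)$. The union of all tubes $U=U_L(\gamma,h)$ with*

$$\gamma\text{ good},\qquad h\ge L\Theta_L(\gamma),\qquad \int_Ug\ge\lambda h(L+h)$$

*has measure at most $C\|g\|_1/\lambda$.*

*Proof.* The widths $h$ are bounded. Vitali's selection procedure gives a disjoint subfamily such that each tube $U_L(\eta,h')$ of the family meets a selected tube $U_L(\gamma,h)$ with $h'\le2h$. For such a pair, $d_L(\gamma,\eta)\le3h$. By (4.4), both $\theta_L(\gamma,\eta)$ and $\theta_L(\gamma,\gamma)$ are at most $Ch/L$.

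By (4.2), the tube $U_L(\eta,h')$ then lies in the $Ch$-neighborhood of the segment $\gamma(0)+[-3L,3L]\,m_L(\gamma)$. This neighborhood depends only on the selected tube and has area at most $Ch(L+h)$. Summing over the selected tubes finishes the proof. □

**Lemma 4.3.** *If $M\ge8C_0$, the union of the tubes $U_\ell(\gamma,\ell\Theta_\ell(\gamma))$ over all good $\gamma$ with $\Theta_\ell(\gamma)>M\ell$ has measure at most $C\|q\|_2^2/M^2$.*

*Proof.* Take such a curve and put $L_j=5^j\ell$. Let $j\ge0$ be the first index with $\Theta_{L_{j+1}}(\gamma)\le25\,\Theta_{L_j}(\gamma)$. Up to that index we have $2\ge\Theta_{L_j}(\gamma)\ge25^j\ell$. So the index exists, and $5L_j\le5\sqrt{2\ell}\le R$.

Write $L=L_j$ and $\Theta=\Theta_L(\gamma)$. Then

$$\Theta\ge25^j\Theta_\ell(\gamma)>5^jML.$$

Choose $\eta$ as in the definition of $\Theta_L(\gamma)$ with $\theta_L(\gamma,\eta)\ge\Theta/2$. Lemma 4.1 gives $\Theta/4\le C_0(\ell+P^{1/3})$, and hence $P\ge c\Theta^3$.

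We have $d_{5L}(\gamma,\eta)\le d_L(\gamma,\eta)\le L\Theta/(2C_0)$. By (4.4), both $\theta_{5L}(\gamma,\eta)$ and $\theta_{5L}(\gamma,\gamma)$ are at most $25\Theta$. By (4.2), the convex hull of $\gamma^{3L}\cup\eta^{3L}$ lies within $CL\Theta$ of the segment $\gamma(0)+[-5L,5L]\,m_{5L}(\gamma)$. That segment lies within $CL\Theta$ of $\gamma^{5L}$.

The hull is therefore contained in $U=U_{5L}(\gamma,h)$, where $h=C_1L\Theta$ and $C_1\ge125$ is absolute. This tube contains $U_\ell(\gamma,\ell\Theta_\ell(\gamma))$. It also satisfies $h\ge5L\Theta_{5L}(\gamma)$ and

$$\int_Uq^2\ge c\Theta^3\ge c\,25^jM^2\,h(5L+h).$$

Apply Lemma 4.2 with $g=q^2$ at each scale $5L_j$, and sum over $j$. □

### 4.2 An error bound for the total variation

**Theorem 4.1.** *Let $V\subset\mathcal H$ be a finite-dimensional space with the corner property, let $p\in K$, and let $T>0$. There is $c>0$ such that*

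$$\|w^1-w^2-v\|_2^{3/2}+\Delta_p(w^1)+\Delta_p(w^2)\ge c\|v\|_2^3$$

*whenever $v\in V$, $\|v\|_2\le c$, and $w^1,w^2\in\mathcal H$ have total variation at most $T$.*

*Proof.* Suppose the assertion fails. Then there are positive numbers $t_k\to0$, unit vectors $v_k\to v$ in $V$, and functions $w_k^1,w_k^2$ of uniformly bounded total variation such that

$$e_k:=w_k^1-w_k^2-t_kv_k\quad\text{satisfies}\quad\|e_k\|_2=o(t_k^2),\qquad \Delta_p(w^i_k)=o(t_k^3).$$

Let $x_0$ be a corner of $v$. Choose $R\le1$ with $\overline{B(x_0,2R)}\subset\Omega$, and put $B=B(x_0,R)$.

*Step 1: removal of exceptional points.* By Section 2.1 we may assume that the $w_k^i$ are smooth. Choose $z_k\in C_c^\infty(\Omega,\mathbb R^2)$ with $|z_k|\le1$ such that $p_k=-\operatorname{div}z_k$ tends to $p$ and $\Delta_{p_k}(w_k^i)=o(t_k^3)$. There are then positive numbers $\ell_k$ and $M_k\to\infty$ with

$$\|e_k\|_2\le\ell_k^2,\qquad\int_\Omega\big(|\nabla w_k^i|-z_k\cdot\nabla w_k^i\big)\le\ell_k^3,\qquad M_k^2\ell_k=o(t_k). \tag{4.5}$$

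We take $k$ large and omit it from $t,\ell,M,e,w^i$. Good curves are defined with $z_k$, $R$ and $\ell$.

Suppose that $y\in B$ and that $w^i(y)$ is a regular value of $w^i$. Parametrize the level line through $y$ by arclength on $[-R,R]$, with $\gamma(0)=y$ and $\gamma'^\perp=\nabla w^i/|\nabla w^i|$. A closed line is traversed periodically. Let $S_i$ be the set of such $y$ for which this curve is good.

On each regular level line, the weak type maximal inequality bounds the length of the part in $B\setminus S_i$ by $C\ell^{-2}$ times the integral of the defect along the line. Sard's theorem, the coarea formula and (4.5) give

$$\int_{B\setminus S_i}|\nabla w^i|\le C\ell .$$

Hence the functions

$$g=\mathbf 1_B\Big(\ell^{-2}|e|+\sum_{i=1}^2|\nabla w^i|\big(1+\ell^{-1}\mathbf 1_{B\setminus S_i}\big)\Big)$$

are bounded in $L^1$.

Let $X_k$ be the union of the following sets:

- (a) the set in Lemma 4.3;
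- (b) the set in Lemma 4.2, with $L=\ell$ and $\lambda=M$;
- (c) the set of $x$ with $\int_{B(x,\ell/2)}g\ge M\ell^2$.

The two lemmas and Chebyshev's inequality show that $|X_k|\to0$. After passing to a subsequence, almost every point belongs to only finitely many $X_k$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and extend $p$ by zero. Since $p_k^2\to p^2$ in $L^1$, we may also assume that $\mathcal M(p_k^2-p^2)\to0$ almost everywhere.

Call $x\in B$ *typical* if it has both these properties, if $\mathcal M(p^2)(x)<\infty$, and if all functions in $V$ are differentiable at $x$. Almost every point of $B$ is typical.

*Step 2: good curves follow the level lines of $v$.* Fix a typical $x$ with $\nabla v(x)\neq0$. We claim that there are good curves $\gamma_x$, depending on $k$, such that

$$|\gamma_x(0)-x|\le2\ell,\qquad m_\ell(\gamma_x)\cdot\nabla v(x)\to0. \tag{4.6}$$

Since $V$ is finite-dimensional,

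$$v_k(y)=v_k(x)+\nabla v(x)\cdot(y-x)+o(\ell)\quad\text{uniformly for }|y-x|\le\ell. \tag{4.7}$$

The ball $B(x,\ell/2)$ must meet $S_1\cup S_2$. Otherwise, the exclusion of (c) and Poincaré's inequality would bound the mean oscillation of $w^1-w^2-e=tv_k$ on this ball by $CM\ell^2=o(t\ell)$. That contradicts (4.7).

It follows that

$$d:=\inf_{\gamma\text{ good}}\operatorname{dist}(x,\gamma^\ell)\le\ell/2,\qquad h:=2\max\{d,M\ell^2\}\le\ell .$$

Choose a good curve $\gamma=\gamma_x$ and $s_0\in[-\ell,\ell]$ with $|\gamma(s_0)-x|<h$. This gives the first part of (4.6). Since $x$ is outside (a), we have $\ell\Theta_\ell(\gamma)\le h$. In particular, $m=m_\ell(\gamma)$ satisfies $|m|^2=1-\theta_\ell(\gamma,\gamma)^2/2\ge1/2$. Since $x$ is outside (b), for any fixed $C_2\ge4$ we have

$$\int_Ug\le CMh\ell,\qquad U=U_\ell(\gamma,C_2h)\subset B. \tag{4.8}$$

Assume $s_0\le0$. In the other case, reverse the signs of the displacements along $m$ below. For a small absolute constant $\kappa\le1/4$, put

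$$W=\{y+sm:\ y\in B(x,h/8),\ \kappa\ell\le s\le3\kappa\ell\}\subset B(x,\ell).$$

By (4.2), each such point $y+sm$ is at distance less than $4h$ from $\gamma(s_0+s)$. Thus $W\subset U$.

Suppose that a good curve $\eta$ has $\eta(0)=y+sm\in W$. By (4.4), $\theta_\ell(\gamma,\eta)\le Ch/\ell$, with $C$ independent of $\kappa$. By (4.2),

$$|\eta(-s)-x|\le h/8+C\sqrt\kappa\,h\le h/4,$$

provided $\kappa$ is small enough. We fix $\kappa$ accordingly. Then $d\le h/4$, which forces $h=2M\ell^2$. Consequently

$$\int_{-\ell}^{\ell}|m\cdot\eta'^\perp|\le\int_{-\ell}^\ell|\eta'-m|\le CM\ell^2. \tag{4.9}$$

For $|\sigma|\le\kappa\ell$ we have $s_0+s+\sigma\in[-\ell,\ell]$, and (4.2) gives $|\eta(\sigma)-\gamma(s_0+s+\sigma)|\le Ch$. We fix $C_2$ so that $\eta^{\kappa\ell}\subset U$. Also, (4.9) gives $|\eta(\ell)-\eta(-\ell)|\ge\ell$. So if $\eta$ parametrizes a closed level line, the arc $\eta^{\kappa\ell}$ does not wrap around it.

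On each regular level line of $w^i$, choose a maximal set of points of $W\cap S_i$ that are $\kappa\ell$-separated in arclength. The arcs of half-length $\kappa\ell$ about these points cover the part of the line in $W\cap S_i$. They have bounded overlap and lie in $U$. By (4.9), the mean of $|m\cdot\nabla w^i|/|\nabla w^i|$ on each arc is at most $CM\ell$. The coarea formula gives

$$\int_{W\cap S_i}|m\cdot\nabla w^i|\le CM\ell\int_U|\nabla w^i|.$$

This also holds, trivially, when $W\cap S_i$ is empty. On $W\setminus S_i$ we have $|\nabla w^i|\le\ell g$. Together with (4.8), this yields

$$\int_W|m\cdot\nabla w^i|\le CM^2h\ell^2,\qquad\int_W|e|\le CMh\ell^3. \tag{4.10}$$

Now average the identity

$$t\big(v_k(y'+\kappa\ell m)-v_k(y')\big)=\int_0^{\kappa\ell}m\cdot\nabla(w^1-w^2)(y'+\sigma m)\,d\sigma-e(y'+\kappa\ell m)+e(y')$$

over $y'=y+sm$, with $y$ uniform in $B(x,h/8)$ and $s$ uniform in $[\kappa\ell,2\kappa\ell]$. Since $|m|^2\ge1/2$, the distribution of $y'$ has density at most $C/(h\ell)$. All points in the identity lie in $W$. From (4.7) and (4.10) we obtain

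$$t\ell\big(\kappa|m\cdot\nabla v(x)|-o(1)\big)\le CM^2\ell^2 .$$

By (4.5), this proves (4.6).

*Step 3: contradiction at the corner.* Fix $0<\delta<\rho<R/3$ and put

$$P=\int_{B(x_0,6\rho)}p^2,\qquad F=\mathcal M\big(p^2\mathbf 1_{B(x_0,6\rho)}\big).$$

Let $x\in B(x_0,\delta)$ be as in Step 2. For $\ell\le L\le\rho$ we have $\gamma_x^{3L}\subset\overline{B(x,5L)}$. Lemma 4.1 therefore gives, uniformly in $L$,

$$\theta_L(\gamma_x,\gamma_x)\le C\ell+CL^{2/3}\big(F(x)+o(1)\big)^{1/3}. \tag{4.11}$$

Taking $L=\ell$ shows that $|m_\ell(\gamma_x)|\to1$. By (4.6), $m_\ell(\gamma_x)=\pm\nu_v(x)^\perp+o(1)$, where the sign may depend on $k$.

For $L/2\le L'\le L$ we have $|m_{L'}(\gamma_x)-m_L(\gamma_x)|\le2\theta_L(\gamma_x,\gamma_x)$. Sum (4.11) over the dyadic scales from $\rho$ down to $\ell$. Since $\ell\log(1/\ell)\to0$, we get

$$|m_\rho(\gamma_x)-m_\ell(\gamma_x)|\le C(\rho^2F(x))^{1/3}+o(1).$$

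For two such points $x,y$, Lemma 4.1 also gives

$$|m_\rho(\gamma_x)-m_\rho(\gamma_y)|\le C(\delta/\rho+P^{1/3})+o(1).$$

Letting $k\to\infty$, we find

$$|\nu_v(x)\wedge\nu_v(y)|\le C\Big(\frac\delta\rho+P^{1/3}+(\rho^2F(x))^{1/3}+(\rho^2F(y))^{1/3}\Big).$$

This is trivial when one of the gradients vanishes, so it holds for almost all $x,y\in B(x_0,\delta)$.

The weak type bound $|\{F>\lambda\}|\le CP/\lambda$ implies $\operatorname{av}_{B(x_0,\delta)}F^{1/3}\le C(P/\delta^2)^{1/3}$. With $\rho=\Lambda\delta$ and $\Lambda>1$, we conclude that

$$\operatorname*{av}_{x,y\in B(x_0,\delta)}|\nu_v(x)\wedge\nu_v(y)|\le\frac C\Lambda+C\Big(\Lambda^2\int_{B(x_0,6\Lambda\delta)}p^2\Big)^{1/3}.$$

Let $\delta\to0$ and then $\Lambda\to\infty$. This shows that $x_0$ is not a corner, a contradiction. □

### 4.3 Rates of convergence

We come to the main result. The passage from growth to rates is standard; compare [10, Theorem 4.5].

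**Theorem 4.2.** *Let $\mathcal D$ be a Daubechies basis of order $N\ge2$, as defined in Section 2.2. For all $f,r_0\in\mathcal H$ and $\alpha,\beta>0$:*

*(i) $E$ has a unique minimizer $(r^*,w^*)$;*

*(ii) on each bounded subset of $V_f$, we have $G(r)-E^*\ge c\|r-r^*\|_2^4$ for some $c>0$;*

*(iii) the iterates satisfy the three estimates in (1.2).*

*The same conclusions hold for any orthonormal basis, provided the active space $V_f$ has the corner property.*

*Proof.* By Proposition 2.1, it suffices to prove the last statement. Let $r\in V_f$ with $t=\|r-r^*\|_2$ small, and let $w$ attain the minimum defining $G(r)$. Then $TV(w)\le\frac12\|f-r\|_2^2$ is bounded. Theorem 4.1, with $w^1=w^*$, $w^2=w$ and $v=r-r^*$, gives

$$\|r+w-u^*\|_2\ge ct^2\qquad\text{or}\qquad\Delta_p(w)\ge ct^3.$$

In either case, (3.1) yields $G(r)-E^*\ge ct^4$. Convexity along rays from $r^*$ extends this to bounded subsets of $V_f$, which proves (ii).

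The first component of every minimizer lies in $V_f$, so it equals $r^*$. The second component is then $u^*-r^*$. This proves (i).

Put $a_n=\|r_n-r^*\|_2^2$ and $b_n=G(r_n)-E^*$. Both sequences are nonincreasing. For large $n$, Proposition 3.1 and (ii) give

$$ca_n^2\le2b_n\le a_{n-1}-a_n.$$

As long as $a_n>0$, this implies $1/a_n-1/a_{n-1}\ge c/(1+ca_0)$. Hence $a_n=O(1/n)$.

Summing (3.2) from $n+1$ to $2n$ gives $2nb_{2n}\le a_n$. Therefore $E(r_n,w_n)-E^*\le b_{n-1}=O(n^{-2})$. The estimate for $u_n$ follows from (3.1), and the estimate for $w_n$ follows from $w_n=u_n-r_n$. □

## 5 Examples

We show that Theorem 4.2 needs a condition on the basis and that its exponents are optimal. Each example has a single active wavelet.

### 5.1 One active wavelet

**Lemma 5.1.** *Let $p\in\partial TV(w^*)$ and $\psi\in\mathcal D$. Put $\alpha=\langle p,\psi\rangle$, and assume that*

$$a:=\alpha-\sup_{\varphi\in\mathcal D\setminus\{\psi\}}|\langle p,\varphi\rangle|>0. \tag{5.1}$$

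*For $f=a\psi+w^*+p$, the pair $(a\psi,w^*)$ minimizes $E$. Define*

$$g(\tau)=\min_w\Big\{\tfrac12\|w-w^*-\tau\psi\|_2^2+\Delta_p(w)\Big\}.$$

*If $r_0=(a-\tau_0)\psi$ with $|\tau_0|\le a$, then for $n\ge1$*

$$r_n=(a-\tau_n)\psi,\qquad\tau_n=\langle w_n-w^*,\psi\rangle=\tau_{n-1}-g'(\tau_{n-1}),\qquad\Delta_p(w_n)\le g(\tau_{n-1}).$$

*Moreover, $\tau_n$ lies between $0$ and $\tau_{n-1}$. For every $t\ne0$ between $0$ and $\tau_j$,*

$$|\tau_{j+n}|\ge|t|/2-2n\,g(t)/|t|. \tag{5.2}$$

*Proof.* The optimality conditions of Section 3 hold at $(a\psi,w^*)$. The function $g$ is the restriction of a Moreau envelope to a line. It is convex, its derivative is 1-Lipschitz, and $g\ge g(0)=0$.

Suppose $r_{n-1}=(a-\tau)\psi$ with $|\tau|\le a$. Expanding the square shows that $w_n$ attains the minimum defining $g(\tau)$. Hence $g'(\tau)=\tau-\langle w_n-w^*,\psi\rangle$. Since proximal maps are nonexpansive, $\|w_n-w^*\|_2\le a$. Soft shrinkage of $f-w_n=a\psi+p-(w_n-w^*)$ therefore gives $r_n=(a-\langle w_n-w^*,\psi\rangle)\psi$.

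The map $\tau\mapsto\tau-g'(\tau)$ is nondecreasing and sends $\tau$ to a point between $0$ and $\tau$. By convexity, it moves points between $0$ and $t/2$ by at most $2g(t)/|t|$. Comparison with the orbit of $t/2$ gives (5.2). □

**Example 5.1.** Let $\mathcal D$ be the Haar basis on $(0,1)^2$, and let $\psi=\operatorname{sign}(\frac12-x_1)$. Put

$$p=-\operatorname{div}z,\qquad z=\big(-\min\{4x_1,\,1,\,4-4x_1\},\ 0\big).$$

Then $p\in K$, since $|z|\le1$ and the normal component of $z$ vanishes on the boundary. Condition (5.1) holds with $\alpha=2$ and $a=1$. Moreover, $\Delta_p$ vanishes on every nonincreasing function of $x_1$ that is constant on $(0,\frac14)$ and on $(\frac34,1)$.

For $\mu\ge1$ take $w^*=\psi\min\{|x_1-\frac12|,\frac14\}^{1/\mu}$. Then $g=0$ on $[0,1]$, so the minimizer of $E$ is not unique. For $\tau<0$, the function $w^*+\tau\psi$ has an upward jump, so $g(\tau)>0$. The competitor $\psi(|w^*|-t)_+$ gives $g(-t)\le t^{\mu+2}$ for $0<t\le4^{-1/\mu}$.

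Start from $r_0=2\psi$. Then $\tau_n\to0$, so $r_n\to\psi$. Taking $t=-(8n)^{-1/\mu}$ in (5.2) gives

$$\|r_n-\psi\|_2\ge\tfrac14(8n)^{-1/\mu}\qquad(n\ge1).$$

Since $\mu$ is arbitrary, no power rate for the components holds for all images.

### 5.2 Optimality of the exponents

Now let $\mathcal D$ be a Daubechies basis of order $N\ge3$, so that its elements are $C^1$. Call $(w,z)$ a *smooth pair* if $w$ and $z$ are smooth and compactly supported in $\Omega$, $|z|\le1$, and $z\cdot\nabla w=|\nabla w|$. For such a pair, $p=-\operatorname{div}z$ belongs to $\partial TV(w)$.

**Lemma 5.2.** *There are a smooth pair $(w,z)$, a wavelet $\psi\in\mathcal D$ and an open square $Q\subset\Omega$ containing $\operatorname{supp}\psi$ such that (5.1) holds and*

$$\partial_2w>0\text{ in }Q,\qquad w-x_2\text{ is constant near }\partial Q. \tag{5.3}$$

*Proof.* Let $\psi^0(x)=\Psi(x_1)\Phi(x_2)$. Since $\Psi$ has two vanishing moments, it has a compactly supported second primitive. By mollification, there is $F\in C_c^\infty(\mathbb R^2)$ with $\|\partial_1^2F+\psi^0\|_2\le1/10$. The compactly supported field

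$$Z=\frac{\nabla(x_2+\varepsilon F)}{|\nabla(x_2+\varepsilon F)|}-(0,1)$$

equals $(\varepsilon\partial_1F,0)+O(\varepsilon^2)$ in $C^1$. Fix $\varepsilon>0$ such that $\varepsilon|\nabla F|\le1/2$ and $\|\operatorname{div}Z+\varepsilon\psi^0\|_2\le\varepsilon/5$.

We next build a background whose subgradient has small coefficients. Take a smooth convex body in $\Omega$ whose lower boundary contains a horizontal segment centered at a dyadic point $x^0$. Let $\varrho$ be the signed distance to its boundary, positive inside. Choose $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. For large $i$ put $z_i=\zeta(2^i\varrho)\nabla\varrho$.

Every standard wavelet $\varphi$ of level $j$ satisfies

$$\Big|\int z_i\cdot\nabla\varphi\Big|\le C2^{-|i-j|}.$$

For $j\ge i$, this follows from $\int\nabla\varphi=0$, $\|\nabla\varphi\|_1\le C$ and $|\nabla z_i|\le C2^i$. For $j<i$, we have $|\nabla\varphi|\le C4^j$, and the two supports meet in a set of area at most $C2^{-i-j}$.

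Put $\bar z=J^{-1}\sum_{i=J+1}^{2J}z_i$. The standard wavelet coefficients of $\operatorname{div}\bar z$ are at most $C/J$ in modulus. Only finitely many completing functions meet a fixed compact neighborhood of the body, and their coefficients also tend to zero as $J\to\infty$. Fix $J$ so that all coefficients have modulus at most $\varepsilon/10$.

Let $\bar w=H(\varrho)$, where $H$ is smooth and nondecreasing, vanishes on $(-\infty,-4^{-J}]$, is constant on $[4^{-J},\infty)$, and has derivative $1$ near $0$. Then $(\bar w,\bar z)$ is a smooth pair. Near the closure of a small square $Q$ centered at $x^0$, we have $\bar z=(0,1)$, and $\bar w-x_2$ is constant. For large $j$ put

$$w=\bar w+2^{-j}\varepsilon F(2^j(\cdot-x^0)),\qquad z=\bar z+Z(2^j(\cdot-x^0)),\qquad\psi=2^j\psi^0(2^j(\cdot-x^0)).$$

This is a smooth pair satisfying (5.3), and $\psi\in\mathcal D$ is supported in $Q$. The scaling preserves the $L^2$ norm of a divergence. Hence $\langle p,\psi\rangle\ge7\varepsilon/10$, while all other coefficients have modulus at most $3\varepsilon/10$. □

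The next lemma pinches the level lines together at many places. At the pinches, the values carried by the lines can be changed at almost no cost.

**Lemma 5.3.** *Let $(w,z)$ be a smooth pair satisfying (5.3), let $\psi\in C_c^1(Q)$, and let $\varepsilon>0$. There is $A\ge1$ with the following property. For every sufficiently small $t>0$, there are a smooth pair $(\tilde w,\tilde z)$ and a function $\hat w\in\mathcal H$ such that $(\tilde w,\tilde z)$ satisfies (5.3), equals $(w,z)$ outside $Q$, and*

$$\|\tilde w-w\|_\infty+\|\tilde p-p\|_\infty\le\varepsilon,\qquad\tfrac12\|\hat w-\tilde w-t\psi\|_2^2+\Delta_{\tilde p}(\hat w)<At^4, \tag{5.4}$$

*where $\tilde p=-\operatorname{div}\tilde z$.*

*Proof.* The map $x\mapsto(x_1,w(x))$ sends $Q$ diffeomorphically onto a rectangle $I_1\times I_2$. Write its inverse as $(x_1,Y(x_1,s))$. Put $\vartheta(x_1,s)=\psi(x_1,Y(x_1,s))$, extended by zero. It vanishes unless $s$ lies in a compact interval $I\subset I_2$. Below, $C$ depends only on $w$, $\psi$ and $Q$.

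For a small $\kappa>0$, put

$$\ell=t/\kappa^2,\qquad\delta=\kappa\ell^2 .$$

For $j=0,1$, consider the closed intervals of radius $\delta/3$ centered at the points of $\delta(\mathbb Z+j/2)$. Choose a smooth partition of unity $\lambda_0+\lambda_1=1$ on $\mathbb R$, with $\lambda_j$ supported in these intervals and $|\lambda_j'|\le C/\delta$. Let $J_j$ be the union of those intervals that meet $I$.

Contract each component of $J_j$ toward its center, within the concentric interval of length $\delta$. This gives a smooth increasing diffeomorphism $\pi_j$ of $I_2$, equal to the identity near the endpoints, with

$$|\pi_j(\sigma)-\sigma|\le\delta,\qquad|\pi_j(J_j)|\le t^3 .$$

Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi(0)=1$. Define

$$\Gamma(x_1,\sigma)=\sigma+\sum_i\chi(x_1/\ell-i)\big(\pi_{i\bmod2}(\sigma)-\sigma\big),$$

summing over the integers $i$ with $[(i-1)\ell,(i+1)\ell]\subset I_1$. Each $\Gamma(x_1,\cdot)$ is a convex combination of increasing diffeomorphisms. Also,

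$$|\Gamma-\sigma|\le\delta,\qquad|\partial_1\Gamma|\le C\kappa\ell,\qquad|\partial_1^2\Gamma|\le C\kappa .$$

In $Q$, let $\tilde w$ take the value $\sigma$ on the graph $x_2=Y(x_1,\Gamma(x_1,\sigma))$, and put $\tilde z=\nabla\tilde w/|\nabla\tilde w|$. These agree with $w,z$ near $\partial Q$, so they extend to a smooth pair. We have $|\tilde w-w|\le\delta$.

In $Q$, the functions $p$ and $\tilde p$ are the curvatures of the respective level lines. By the chain rule, the slopes of the two lines through a given point differ by at most $C\kappa\ell$, and their second derivatives differ by at most $C\kappa$. Hence $\|\tilde p-p\|_\infty\le C\kappa$. This proves the first part of (5.4) for small $\kappa$ and $t$.

Let $[x_1]_j$ be the largest number $i\ell\le x_1$ with $i\equiv j\pmod2$. Put

$$b(x_1,\sigma)=\sum_{j=0}^1\lambda_j(\sigma)\,\vartheta([x_1]_j,\sigma).$$

Define $\hat w=\tilde w+t\,b(x_1,\tilde w)$ in $Q$, and $\hat w=\tilde w$ elsewhere. Since $|b-\vartheta|\le C\ell$ and $|\tilde w-w|\le\delta$,

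$$\|\hat w-\tilde w-t\psi\|_2\le Ct\ell=C\kappa^{-2}t^2 .$$

Because $\lambda_0'=-\lambda_1'$, we have

$$t|\partial_\sigma b|\le Ct+Ct\ell/\delta=C(t+\kappa)<1$$

for small $\kappa$ and $t$. Between consecutive lines $x_1=i\ell$, the function $\hat w$ is therefore an increasing $C^1$ function of $\tilde w$. There $\tilde z\cdot\nabla\hat w=|\nabla\hat w|$, so only the jumps contribute to $\Delta_{\tilde p}(\hat w)$.

On the line $x_1=i\ell$, the jump has size at most $Ct\ell$. It occurs only where $\tilde w\in J_j$, with $j=i\bmod2$. That part of the line has length at most $C|\pi_j(J_j)|\le Ct^3$. There are at most $C/\ell$ lines, so $\Delta_{\tilde p}(\hat w)\le Ct^4$. Fixing $\kappa$ and taking $A=C\kappa^{-4}$ completes the proof. □

**Theorem 5.1.** *Let $\mathcal D$ be a Daubechies basis of order $N\ge3$, let $\beta>0$, and let $(\varepsilon_n)$ be any positive sequence tending to zero. There are $f\in C_c(\Omega)$ and $\alpha>0$ such that the iterates starting from $r_0=0$ satisfy, for infinitely many $n$,*

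$$E(r_n,w_n)-E^*\ge\frac{\varepsilon_n}{n^2},\qquad\|u_n-u^*\|_2\ge\frac{\varepsilon_n}n,\qquad\min\{\|r_n-r^*\|_2,\|w_n-w^*\|_2\}\ge\frac{\varepsilon_n}{\sqrt n}.$$

*Proof.* We may assume that $(\varepsilon_n)$ is nonincreasing. Start with the pair from Lemma 5.2 and apply Lemma 5.3 repeatedly.

Condition (5.1) is open with respect to $(w,p)\in\mathcal H\times\mathcal H$. So is the second inequality in (5.4), with $\hat w$ held fixed. We can therefore choose the successive tolerances to be summable and so small that each of these inequalities, once obtained, also holds in the limit.

At stage $k$, the tolerance determines a constant $A_k$. We then choose $t_k$ so small that

$$A_kt_k\le\frac1k,\qquad\varepsilon_{n_k}\le\frac1{kA_k^2},\qquad\text{where }n_k=\Big\lfloor\frac1{8A_kt_k^2}\Big\rfloor\ge k .$$

The functions $w$ and $p$ of the successive pairs converge uniformly to limits $w^*,p\in C_c(\Omega)$. Since the graph of $\partial TV$ is closed, $p\in\partial TV(w^*)$. Define $\alpha,a,f,g$ as in Lemma 5.1. Then $g(t_k)\le A_kt_k^4$ for every $k$.

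The choice $r_0=0$ means $\tau_0=a$, and $\tau_n\downarrow0$ by Theorem 4.2. For large $k$, let $n$ be the last index with $\tau_n\ge t_k/4$. By (5.2), $n\ge n_k$, so

$$n\tau_n^2\ge\frac1{256A_k}. \tag{5.5}$$

Also $\tau_{n-1}<t_k$, since otherwise (5.2) would give $\tau_{n+1}\ge t_k/2-4A_kt_k^3\ge t_k/4$. Hence

$$\Delta_p(w_n)\le g(t_k)\le A_kt_k^4\le64\,\tau_n^3/k.$$

Apply Theorem 4.1 with $w^1=w^*$, $w^2=w_n$ and $v=-\tau_n\psi$. For large $k$, it gives $\|u_n-u^*\|_2\ge c\tau_n^2$, with $c$ independent of $k$. By (3.1), $E(r_n,w_n)-E^*\ge c\tau_n^4$. Lemma 5.1 gives $\|w_n-w^*\|_2\ge\tau_n=\|r_n-r^*\|_2$.

By (5.5), each of the errors, multiplied by the corresponding power of $n$, is at least $c/A_k^2$. For large $k$ this exceeds $\varepsilon_{n_k}\ge\varepsilon_n$. □

## 6 Conclusions

For the Daubechies bases of Section 2.2 with $N\ge2$, the strong convergence theorem of Zeng, Li and Ng holds with a unique limit and with the rates (1.2), for every square integrable image. For $N\ge3$, these rates cannot be improved by any factor tending to zero that is valid for all images and parameters.

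The constants come from a compactness argument and are not explicit. Periodized wavelet bases span functions of one variable, which have no corners, so Theorem 4.2 covers such bases only when the active space has the corner property. We do not know whether the exponents are optimal for $N=2$.
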